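# How the Capacity of the Compressive Multi-layer Perceptron Can Depend on the Target Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 2-layer networks trained by empirical risk minimisation (ERM) on $N$ inputs randomly projected to dimension $k$, with unconstrained first layer weights. Kabán and Thummanusarn stated a generalisation bound for every bounded Lipschitz activation, with a complexity term of order $\sqrt{k/N}$. We determine which functions $V$ occur in the best Rademacher bound of the form $\sqrt{V(k)/N}$ for a fixed non-constant activation. Up to constant factors, they are exactly the positive functions with $V(k)/k$ non-decreasing, infinite values included. Each arises from one smooth sigmoid, in general non-monotone. The worst-case error of ERM matches it for large $N$, even when the projection causes no distortion, so the stated bound is false in its full generality. For every $k_0$ we also construct a smooth bounded Lipschitz activation whose worst-case estimation error is $O(N^{-1/2})$ for $k\le k_0$ but does not tend to zero for $k=k_0+1$. Finally, for Lipschitz perturbations of monotone activations, we find exactly which decay envelopes guarantee the rate $\sqrt{k/N}$.

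**Keywords:** Random projection · Multi-layer perceptron · Rademacher complexity · Lower bounds

## 1 Introduction

Fix a Lipschitz activation $\sigma:\mathbb R\to[-b,b]$, and let $\mathcal H$ consist of the networks on $\mathbb R^d$ given by

$$h(x)=u+\sum_{i=1}^M v_i\,\sigma(w_i^Tx),\qquad |u|\le b,\quad \|v\|_1\le C_v. \tag{1}$$

The width $M$ and the vectors $w_i$ are arbitrary. We call $\sigma$ a *sigmoid* if $\sigma(t)\to\pm1$ as $t\to\pm\infty$. As in [2], monotonicity is not part of the definition.

A compressive learner receives $N$ examples $(Rx_n,y_n)$. The pairs $(x_n,y_n)$ are i.i.d., and $R\in\mathbb R^{k\times d}$, $k<d$, is an independent random projection (RP) matrix. The learner returns a sample error minimiser $\hat h_R$ from $\mathcal H_R$, the class (1) on $\mathbb R^k$.

The first layer is left unregularised because the projection is expected to control its capacity. Each hidden unit now has $k$ weights, so one expects an estimation error of order $\sqrt{k/N}$. We ask how far this expectation holds.

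We show that the only general restriction is that capacity per dimension does not decrease, up to a factor of 2. Subject to this, the capacity of a single unit can grow as $k\log\log k$, $k^2$ or $2^k$, or become infinite at any prescribed dimension (Theorem 7). The activations that achieve this are non-monotone. Theorem 8 gives a sharp condition on the decay of the non-monotone part that restores linear growth.

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $\log$ has base 2.

## 2 Previous work

Let the loss $\ell$ take values in $[0,\bar\ell]$ and be $L_\ell$-Lipschitz in the prediction. Let $h^*\in\mathcal H$ be a risk minimiser, with weights $W^*,v^*$. Assume the entries of $R$ are i.i.d. and symmetric, with variance $1/k$ and finite excess kurtosis $\kappa$. With $L_\sigma$ the Lipschitz constant of $\sigma$, put

$$g_k=L_\ell L_\sigma\|v^*\|_2\|W^*\|_{Fro}\sqrt{\frac{2+\kappa_+}{k}}\;\mathrm E\|x\|_2,\qquad \Delta=g_k+\min\Big\{\frac{1-\delta}{\delta}g_k,\ \bar\ell\sqrt{\tfrac12\ln\tfrac1\delta}\Big\}.$$

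Kabán and Thummanusarn state the following.

**Theorem 1 (as stated in [6, Theorem 4]).** *For every bounded Lipschitz $\sigma$, with probability at least $1-2\delta$,*

$$\mathrm E[\ell\circ\hat h_R]\le \mathrm E[\ell\circ h^*]+CL_\ell\, b(1+C_v)\sqrt{\frac kN}+C\bar\ell\sqrt{\frac{\ln(2/\delta)}N}+\Delta. \tag{2}$$

The split into complexity and distortion is developed for general classes in [5]. Our concern is the complexity term. Its proof is only outlined in [6], and the outline appeals to boundedness of $\sigma$.

It is classical that boundedness does not control capacity, since the functions $\sin(wz)$ shatter arbitrarily large subsets of the line [1, Ch. 7]. Sontag [13] gave a sigmoid for which a fixed small network has infinite VC dimension, and Pestov [12] showed that its sample complexity under a fixed distribution can grow arbitrarily fast with the accuracy. These examples already work with one input, so they do not address the dependence on $k$.

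On the positive side, a monotone unit has capacity linear in $k$ [1], and general Lipschitz activations can be handled if the weights are bounded [16]. Superlinear VC dimension is known for networks of many units [8]. We know of no earlier result that prescribes how the capacity of one fixed unit grows with $k$, or the dimension at which it becomes infinite.

### 2.1 A corrected bound

For bounded $f:\mathbb R\to\mathbb R$ and independent random signs $\gamma_n$, define

$$\mathcal R_f(k,N)=\sup_{z_1,\dots,z_N\in\mathbb R^k}\mathrm E\sup_{w\in\mathbb R^k}\frac1N\sum_{n=1}^N\gamma_nf(w^Tz_n),\qquad \Gamma_f(k)=\sup_N N\,\mathcal R_f(k,N)^2 .$$

We call $\Gamma_f(k)$ the *capacity*. It is the least $V\in[0,\infty]$ such that $\mathcal R_f(k,N)\le\sqrt{V/N}$ for all $N$. Its square root is subadditive and positively homogeneous in $f$.

**Proposition 2.** *For every bounded Lipschitz $\sigma$, with probability at least $1-2\delta$,*

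$$\mathrm E[\ell\circ\hat h_R]\le \mathrm E[\ell\circ h^*]+2L_\ell\frac{b(1+C_v)+2C_v\sqrt{\Gamma_\sigma(k)}}{\sqrt N}+\bar\ell\sqrt{\frac{2\ln(1/\delta)}N}+\Delta. \tag{3}$$

*Proof.* The network $h_0(z)=h^*(R^Tz)$ lies in $\mathcal H_R$. By eq. (10) and Lemma 2 of [6], the absolute difference between the risks of $h_0$ and $h^*$ has expectation at most $g_k$ over $R$. As in [6], the Markov and Hoeffding inequalities bound it by $\Delta$ with probability at least $1-\delta$.

Let $X_w=\frac1N\sum_n\gamma_n\sigma(w^Tz_n)$. Then

$$\sup_w|X_w|\le\sup_w(X_w-X_0)+\sup_w(X_0-X_w)+|X_0|.$$

Hence $\mathcal H_R$ has Rademacher complexity at most $b(1+C_v)/\sqrt N+2C_v\mathcal R_\sigma(k,N)$. Conditionally on $R$, the usual symmetrisation, contraction and bounded differences argument [11] bounds the excess risk of $\hat h_R$ over $h_0$ by the two middle terms of (3). ∎

We use two standard estimates of capacity. Write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the empirical $L_2$ inner product and norm. Write $\mathrm{Pdim}_k(f)$ for the pseudo-dimension of $\{z\mapsto f(w^Tz):w\in\mathbb R^k\}$.

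Dudley's inequality [15, Sec. 2.2] is needed in the following form. If a subset $\mathcal F$ of the $\|\cdot\|_N$ unit ball has $\epsilon$-packing numbers at most $(A/\epsilon)^P$ for $0<\epsilon\le1$, where $A\ge2$ and $P\ge1$, then

$$\mathrm E\sup_{f\in\mathcal F}\langle\gamma,f\rangle_N^2\le CP\log A/N. \tag{4}$$

**Lemma 3.** *(i) If $0\le f\le1$ and $\mathrm{Pdim}_k(f)\le P$ with $P\geq 1$, then $\Gamma_f(k)\le CP$.*

*(ii) If $|f|\le1$ and $f$ has total variation at most $T$, where $T\ge2$, then the functions $f(w^Tz)$ have packing numbers at most $(CT/\epsilon)^{Ck}$, and $\Gamma_f(k)\le Ck\log T$.*

*Proof.* A $[0,T]$-valued class of pseudo-dimension at most $P$ has packing numbers at most $(CT/\epsilon)^{CP}$ [3]. With (4), this gives (i).

For (ii), let $\nu(t)$ be the variation of $f$ on $(-\infty,t]$. Since $\nu$ is non-decreasing, $\mathrm{Pdim}_k(\nu)\le k$ [1, Ch. 11]. Since $|f(s)-f(t)|\le|\nu(s)-\nu(t)|$, the packing bound for $\nu$ also holds for $f$. Now apply (4). ∎

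In particular, (2) is correct for monotone activations such as tanh and the logistic function.

### 2.2 From shattering to generalisation error

A large Rademacher complexity does not by itself contradict (2). For that, ERM must make large errors on a problem where $\Delta$ is small.

Take a Gaussian $R$, $C_v=1$, and the absolute loss, so that $\bar\ell=3b$. Let $\mathcal E_\sigma(k,N)$ be the supremum of those $t$ for which, for every $d>k$, some finitely supported data distribution has both of these properties:

- The network with all parameters zero is optimal, so $\Delta=0$.
- With probability at least $1/200$, sample error minimisers exist and all have excess risk at least $t$.

Put $\Gamma^*_\sigma(k)=\liminf_{N\to\infty}N\mathcal E_\sigma(k,N)^2$. With $\delta=1/1000$, eq. (2) would give $\Gamma^*_\sigma(k)\le Cb^2k$, whereas (3) gives

$$N\mathcal E_\sigma(k,N)^2\le C\big(b^2+\Gamma_\sigma(k)\big). \tag{5}$$

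We say that $\sigma$ *shatters* $z_1,\dots,z_n\in\mathbb R^k$ *with margins* $\beta_i>0$ if there are levels $r_i$ and, for each $\varepsilon\in\{\pm1\}^n$, a vector $w_\varepsilon$ such that

$$\varepsilon_i\big(\sigma(w_\varepsilon^Tz_i)-r_i\big)\ge\beta_i\quad\text{for all } i.$$

Necessarily $\beta_i\le b$. Let $S_\sigma(k)$ be the supremum of $\sum_i\beta_i^2$ over all such configurations.

**Lemma 4.** *Suppose $\sigma$ shatters $n$ points of $\mathbb R^k$ with margins $\beta_i$. Let $p_1,\dots,p_n\ge1/N$ sum to one, and put $\Lambda=\sum_i\beta_i\sqrt{p_i/N}$. Then $\mathcal R_\sigma(k,N)\ge\Lambda/3$ and $\mathcal E_\sigma(k,N)\ge\Lambda/2000$.*

*Proof.* We use twice the consequence $\mathrm E|Z|\ge(\mathrm EZ^2)^{3/2}/(\mathrm EZ^4)^{1/2}$ of Hölder's inequality.

Form a sample of size $N$ with $N_i\ge\lfloor Np_i\rfloor\ge Np_i/2$ copies of $z_i$. Choose $\varepsilon_i$ to be the sign of the sum of the $\gamma_n$ over these copies. This gives $\mathcal R_\sigma(k,N)\ge\frac1N\sum_i\beta_i\sqrt{N_i/3}\ge\Lambda/3$.

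For the second claim, let $x=(z_i,0)\in\mathbb R^d$ with probability $p_i$. Label this point $\beta_i$ with probability $(1-\eta_i)/2$ and $0$ otherwise, where $\eta_i=1/(10\sqrt{Np_i})$. Predicting $a$ there costs at least $\eta_i|a|$ more than predicting $0$, so the zero network is optimal.

The first $k$ columns of $R$ are almost surely linearly independent. On the projected support, $\mathcal H_R$ therefore takes the same value vectors as the networks (1) take on $z_1,\dots,z_n$. These include the convex hull of the vectors

$$\tfrac12\big(\sigma(w_\varepsilon^Tz_i)-\sigma(w_{-\varepsilon}^Tz_i)\big)_{i\le n}.$$

The support function of this hull at $\lambda\in\mathbb R^n$ is at least $\sum_i|\lambda_i|\beta_i$, so the hull contains $\prod_i[-\beta_i,\beta_i]$. Thus sample error minimisers exist, and each of them outputs a median label at every sampled point.

Let $X_i$ be the number of labels $\beta_i$ minus the number of labels $0$ observed at the $i$th point. Every minimiser has excess risk at least

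$$Y=\sum_ip_i\eta_i\beta_i\mathbf 1(X_i>0).$$

The variable $Z=X_i/\sqrt{Np_i}+0.1$ is centred, with $0.99\le\mathrm EZ^2\le1$ and $\mathrm EZ^4\le3+1.21/(Np_i)\le5$. Therefore

$$0.2\le\mathrm EZ_+\le0.1+\Pr\{Z>0.1\}^{1/2},$$

and $\Pr\{X_i>0\}\ge1/100$. So $0\le Y\le\Lambda/10$ and $\mathrm EY\ge\Lambda/1000$, which imply $\Pr\{Y\ge\Lambda/2000\}\ge1/200$. ∎

Taking $p_i$ proportional to $\beta_i^2$ and $N$ large yields

$$\Gamma_\sigma(k)\ge cS_\sigma(k),\qquad\Gamma^*_\sigma(k)\ge cS_\sigma(k). \tag{6}$$

We can also place copies of a configuration from $\mathbb R^j$ on disjoint groups of coordinates of $\mathbb R^k$, and choose the weights for each copy separately. Hence, for $j\le k$,

$$\Gamma_\sigma(k)\ge\lfloor k/j\rfloor\,\Gamma_\sigma(j),\qquad S_\sigma(k)\ge\lfloor k/j\rfloor\,S_\sigma(j). \tag{7}$$

Since $S_\sigma(1)>0$ for non-constant $\sigma$, no such activation improves on the order $\sqrt{k/N}$.

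## 3 Hiding capacity from low dimensions

An activation can store any list of patterns along the real line, a device used for instance in [10]. Our task is to store patterns that can be read with $j$ inputs and cannot be read with fewer.

We place bumps at the entries of a generic matrix of rank $j$. The analysis counts transcendence degrees, in the spirit of generic constructions in model theory [4] and of algebraic matrix completion [7]. Imitating independent transcendentals by rapidly growing numbers is an idea from algebraic complexity [14].

A *block of order $j$ and size $n$* consists of vectors of indeterminates $\theta_A$ for $A\subseteq\{1,\dots,n\}$, and $a_i$ for $1\le i\le n$. Each vector has $j$ coordinates. The *nodes* of the block are the pairs $p=(A,i)$. Such a node lies in *row* $A$ and *column* $i$, carries the polynomial $q_p=\theta_A^Ta_i$, and is *active* if $i\in A$. Rows and columns inherit the order of their block.

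Consider a finite or infinite list of blocks, with distinct pairs $(j,n)$ and disjoint sets of indeterminates. A set of nodes is *independent* if its polynomials are algebraically independent over $\mathbb Q$. Once real values are assigned to the indeterminates, we call the value $s_p$ of $q_p$ the *centre* of $p$.

A Lipschitz activation needs bumps of fixed width, so we need a form of independence that survives moving every centre by up to 1. For a non-zero integer polynomial $P$, define its *weight* by

$$\omega(P)=\|P\|_1(\deg P)^{\deg P},$$

where $\|P\|_1$ is the sum of the absolute values of the coefficients and $0^0=1$.

**Lemma 5.** *Given $s_0\ge2$ and numbers $D_1,D_2,\dots$, the indeterminates can be assigned real values so that:*

*(i) All centres exceed $s_0$, and distinct nodes have centres more than 2 apart.*

*(ii) For every $m$ and every finite independent set $I$ of nodes from blocks of index at least $m$, no non-zero $P\in\mathbb Z[X_p:p\in I]$ with $\omega(P)\le D_m$ has a zero in $\prod_{p\in I}[s_p-1,s_p+1]$.*

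*Proof.* We assign one block at a time. Suppose (i) and (ii) hold for the nodes of the first $r-1$ blocks. For empty $I$, (ii) is trivial. To add block $r$, we must handle the triples $(m,I,P)$ in (ii) with $m\le r$ and $I$ contained in blocks $m,\dots,r$. There are finitely many of these.

Fix one. Split its variables into $X'$, from earlier blocks, and $X''$, from block $r$. Let $e$ be the total degree of $P$ in $X''$, and let $P_e$ be the part of $P$ that is homogeneous of degree $e$ in $X''$. Denote the indeterminates of block $r$ by $\xi_1,\xi_2,\dots$. By independence, $P_e(X',q(\xi))$ is a non-zero polynomial.

Let $Q(X')\ne0$ be the coefficient in it of some monomial in $\xi$. In expanding a product of $e$ inner products $\theta_A^Ta_i$, we choose one coordinate from each factor. A given monomial involves at most $e$ coordinate positions, so it arises at most $e^e$ times. Hence

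$$\|Q\|_1\le e^e\|P\|_1,\qquad\deg Q\le\deg P-e,$$

and consequently $\omega(Q)\le\omega(P)$. By the induction hypothesis, $Q$ is bounded away from zero on the compact box $\mathcal B'$ in which $X'$ ranges.

Set $\xi_l=\lambda^{K^l}$, where the integer $K>2$ exceeds $2e$ for all the triples. Distinct monomials in $\xi$ then become distinct powers of $\lambda$. For large $\lambda$ the highest power dominates uniformly, so $P_e(t',q(\xi))\ne0$ for all $t'\in\mathcal B'$. Fix $\lambda$ so that this holds for all the triples, and so that the numbers $q_p(\xi)$ are positive and distinct.

Finally, multiply every $\theta_A$ of the block by $T$. As $T\to\infty$,

$$T^{-e}P\big(t',Tq(\xi)+\zeta\big)\longrightarrow P_e(t',q(\xi)),$$

uniformly over $t'\in\mathcal B'$ and $\|\zeta\|_\infty\le1$. A sufficiently large $T$ therefore gives both (i) and (ii). ∎

### 3.1 Upper bound on the pseudo-dimension

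Fix an even $C^\infty$ function $\phi$ that decreases strictly from 1 to 0 on $[0,1]$, vanishes outside $(-1,1)$, and satisfies $|\phi'|\le2$. For blocks assigned by Lemma 5, put

$$\psi_{\ge m}(t)=\sum_{p\text{ active, in a block of index}\ \ge m}\phi(t-s_p).$$

This function is smooth and 2-Lipschitz, with values in $[0,1]$.

We next specify the weights that must be excluded. Given $k$ and $N$, let $J=kN+1$, and consider the $J\times N$ matrix with entries $w_l^Tz_n$, where $w_l,z_n\in\mathbb R^k$. Any $(k+1)J$ of its entries are polynomials in only $k(J+N)=(k+1)J-1$ variables. They therefore satisfy a non-zero integer polynomial identity. Choose one identity for each set of $(k+1)J$ positions, and let $D(k,N)$ be the largest of their weights.

**Lemma 6.** *Let $G\ge1$ and $N=N(k,G):=\lceil200k(G+\log2k)\rceil$. Suppose that every block of order $j\le k$ has size at most $Gj$, and that $D_m\ge D(k,N)$. Then $\mathrm{Pdim}_k(\psi_{\ge m})<N$.*

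Nothing is assumed about the number or the sizes of the blocks of order greater than $k$.

*Proof.* Fix $z_1,\dots,z_N\in\mathbb R^k$, and consider only blocks of index at least $m$. Say that $w$ *hits* an active node $p$ if $|w^Tz_n-s_p|<1$ for some $n$.

*Step 1: a small exceptional set.* Start with $U=\emptyset$. While some $w$ hits $k+1$ new nodes whose union with $U$ is independent, add these nodes to $U$.

Suppose this continues for $J$ rounds, using $w_1,\dots,w_J$. By Lemma 5(i), the nodes of $U$ then correspond to $(k+1)J$ distinct positions of the matrix $(w_l^Tz_n)$, and each of these entries is within 1 of its centre. The identity chosen for those positions contradicts Lemma 5(ii). So the process stops with $|U|\le(k+1)kN$.

Call a row or column *marked* if it meets $U$. The marking does not depend on $w$.

*Step 2: the nodes hit by one vector.* Fix $w$. Let $d_A$ and $d_i$ count the nodes that it hits in row $A$ and column $i$, and let $j_A$ and $j_i$ be the corresponding orders. With sums running over all blocks, we claim that

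$$\sum_{A\text{ unmarked}}\min(d_A,j_A)\le k,\qquad\sum_{i\text{ unmarked}}\min(d_i,j_i)\le k. \tag{8}$$

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the indeterminates of all the $a_i$ and of the marked $\theta_A$. It contains $q_p$ for every $p\in U$. Choose $\min(d_A,j_A)$ hit nodes in each unmarked row. Their polynomials are linear forms in the unmarked $\theta_A$. These forms are linearly independent over $\mathbb F$, because up to $j_A$ distinct vectors $a_i$ from that block are always linearly independent. Hence they are algebraically independent over $\mathbb F$. If there were $k+1$ of them, Step 1 could have continued. This proves the first inequality, and exchanging rows and columns proves the second.

Call an unmarked row *full* if $d_A\ge j_A$. By (8), the orders of the full rows sum to at most $k$. Every hit node belongs to one of five groups:

1. Nodes in full rows. These rows contain at most $Gk$ nodes in total.
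2. Nodes in marked rows of order at most $k$. There are at most $Gk|U|$ of these.
3. Nodes whose row and column are both marked. There are at most $|U|^2$ of these.
4. Nodes in unmarked rows that are not full. By (8), at most $k$ of them are hit.
5. Nodes in unmarked columns of order greater than $k$. By (8), at most $k$ of them are hit.

*Step 3: counting.* For $j\le k$, the number of rows of order $j$ is at most $\sum_{n\le Gj}2^n\le2^{2Gj}$. There are $2^k$ sequences of positive integers with sum at most $k$. So the set of full rows has at most $2^{3Gk}$ possible values. Fix one, which determines groups 1–3.

Let $r_1,\dots,r_N$ be thresholds. They can witness shattering only if they all lie in $[0,1)$. In that case there are $\tau_n\in(0,1]$ such that $\psi_{\ge m}(w^Tz_n)>r_n$ exactly when $|w^Tz_n-s_p|<\tau_n$ for some active $p$.

Treat the centres hit in groups 4 and 5 as free real variables $t_1,\dots,t_{2k}$, and place any unused variable far from all the $w^Tz_n$. The pattern of threshold crossings is then determined by the signs of the functions

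$$w^Tz_n-s\pm\tau_n,$$

where $s$ is a centre from groups 1–3 or one of the $t_l$. These are affine functions of $(w,t)\in\mathbb R^{3k}$. Since $Gk\le N$ and $|U|\le2N^3$, there are at most $18N^7$ of them.

Any $H$ affine functions on $\mathbb R^q$ have at most $(2H+1)^q$ sign vectors, by the usual induction for hyperplane arrangements. So the total number of patterns is at most $2^{3Gk}(37N^7)^{3k}$. With $x=N/k\ge400$, the logarithm of this number is at most

$$k\big(21(G+\log2k)+21\log x\big)\le k(0.105x+0.46x)<N.$$

The points are therefore not shattered. ∎

In its own dimension, a block is easy to read. Suppose $\sigma=\tanh+\alpha\psi_{\ge1}$ at the centres of a block of order $j$ and size $n$, and that $\tanh s_0\ge1-\alpha/2$. Then $\sigma(\theta_A^Ta_i)\ge1+\alpha/2$ for $i\in A$, and $\sigma(\theta_A^Ta_i)\le1$ otherwise. Hence

$$\sigma\text{ shatters }a_1,\dots,a_n\in\mathbb R^j\text{ with all margins equal to }\alpha/4. \tag{9}$$

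## 4 Capacity of the compressive multi-layer perceptron

For any bounded $\sigma$, put $V(k)=k\max_{j\le k}\Gamma_\sigma(j)/j$. By (7), $\Gamma_\sigma\le V\le2\Gamma_\sigma$, and $V(k)/k$ is non-decreasing. We now show that there is no other restriction on the growth of the capacity.

### 4.1 Every admissible growth rate occurs

**Theorem 7.** *Let $G:\mathbb N\to[1,\infty]$ be non-decreasing with $\sup G=\infty$, and let $V(k)=kG(k)$.*

*(a) There is a $C^\infty$, 3-Lipschitz sigmoid $\sigma:\mathbb R\to[-2,2]$ such that, for every $k$, both $\Gamma_\sigma(k)$ and $\Gamma^*_\sigma(k)$ lie between $cV(k)$ and $CV(k)$.*

*(b) If $G(k)\ge\log2k$ for all $k$, there is a $C^\infty$, 3-Lipschitz activation $\sigma:\mathbb R\to[-2,2]$, not a sigmoid, such that, for every $k$ and $N$, both $\mathcal R_\sigma(k,N)$ and $\mathcal E_\sigma(k,N)$ lie between*

$$c\min\{1,\sqrt{V(k)/N}\}\quad\text{and}\quad C\min\{1,\sqrt{V(k)/N}\}.$$

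*The constants do not depend on $G$.*

The remaining case of bounded $G$ is realised by tanh, with constants depending on $G$.

*Proof of (a).* For each $m\ge1$, make the following choices in order:

- Let $j_m$ be the least $j$ with $G(j)\ge4^m$.
- Choose $K_m\ge j_m$ with $G(K_m)\ge16^mj_m$.
- Let $\alpha_m$ be the reciprocal of a positive integer, with $\alpha_m^2\log(2K_m)\le4^{-m}$.
- Put $n_m=j_m4^m/\alpha_m^2$.

Apply Lemma 5 to the list consisting of one block, of order $j_m$ and size $n_m$. Take $D_1\ge D(k,N(k,G'))$ for all $k\le K_m$ and $G'\in\{1,n_m/j_m\}$. Take $s_0$ more than 2 beyond all centres used for smaller $m$, and large enough that $\tanh s_0\ge1-\alpha_m/2$. Call the resulting sum of bumps $\psi_m$, and define

$$\sigma=\tanh+\sum_{m\ge1}\alpha_m\psi_m.$$

The bumps are disjoint and $\alpha_m\le2^{-m}$. So $\sigma$ is a smooth 3-Lipschitz sigmoid bounded by 2.

For $k\le K_m$ we apply Lemmas 6 and 3(i). For $k>K_m$ we apply Lemma 3(ii), noting that $\psi_m$ has total variation $n_m2^{n_m}$. This gives

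$$\Gamma_{\alpha_m\psi_m}(k)\le Ck\alpha_m^2\cdot\begin{cases}1+\log2k,&k<j_m,\\ n_m/j_m+\log2k,&j_m\le k\le K_m,\\ n_m,&k>K_m.\end{cases}$$

In the last case, $\alpha_m^2n_m=4^mj_m\le4^{-m}G(k)$. Also, $j_m\le k$ is equivalent to $4^m\le G(k)$. In all three cases, therefore,

$$\Gamma_{\alpha_m\psi_m}(k)\le Ck\Big(4^m\,\mathbf 1\big(4^m\le G(k)\big)+4^{-m}G(k)\Big).$$

Summing square roots over $m$ gives two geometric series. Since $\Gamma_{\tanh}(k)\le Ck$, we obtain $\Gamma_\sigma(k)\le CV(k)$. Eq. (5) gives the same bound for $\Gamma^*_\sigma(k)$.

Conversely, whenever $4^m\le G(k)$, eqs. (7) and (9) give

$$S_\sigma(k)\ge\frac{k}{2j_m}\cdot\frac{n_m\alpha_m^2}{16}=\frac{k4^m}{32}.$$

Moreover $S_\sigma(k)\ge k\tanh^2(1)$, because $\sigma=\tanh$ on $[-1,1]$. Hence $S_\sigma(k)\ge cV(k)$, including when $G(k)=\infty$. Eq. (6) finishes the proof. ∎

*Proof of (b).* List one block for each pair $(j,n)$ with $n\le V(j)$, in any order. Let $B_m$ be the number of nodes in the first $m$ blocks. Apply Lemma 5 with $s_0=2$ and

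$$D_m\ge D\big(k,N(k,G(k))\big)\quad\text{for all }k\le B_m\text{ with }G(k)<\infty.$$

Put $\sigma=\tanh+\psi_{\ge1}$.

Given $k$ with $G(k)<\infty$, let $m$ be the least index with $B_m\ge k$. Lemmas 6 and 3(i) give $\Gamma_{\psi_{\ge m}}(k)\le CV(k)$. The earlier blocks contain fewer than $k$ bumps, so by Lemma 3(ii) their sum has capacity at most $Ck\log2k\le CV(k)$. Thus $\Gamma_\sigma(k)\le CV(k)$. Both upper bounds follow from (5) and boundedness.

For the lower bounds, take the block of order $k$ and size $n=\lfloor\min\{N,V(k)\}\rfloor$. By (9), it provides $n$ points shattered with margin $1/4$. Apply Lemma 4 with $p_i=1/n$, for which $\Lambda=\frac14\sqrt{n/N}$. ∎

### 4.2 A sharp tail condition

The sigmoids in Theorem 7(a) approach their limit very slowly. The next result shows how much decay is needed to exclude such behaviour.

For non-increasing $\rho:[0,\infty)\to[0,1]$, let $\Sigma_\rho$ consist of the activations $\sigma=\mu+\psi$, where $\mu:\mathbb R\to[-1,1]$ is non-decreasing, $\mu$ and $\psi$ are 1-Lipschitz, and $|\psi(t)|\le\rho(|t|)$. We take $b=2$, and put

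$$I_\rho=1+\int_1^\infty\rho(t)^2\,\frac{dt}t.$$

**Theorem 8.** *Every $\sigma\in\Sigma_\rho$ has $\Gamma_\sigma(k)\le CkI_\rho$ for all $k$. Some $\sigma\in\Sigma_\rho$ has $\Gamma_\sigma(k),\Gamma^*_\sigma(k)\ge ckI_\rho$ for all $k$. Consequently, (2) holds for every $\sigma\in\Sigma_\rho$, with a constant allowed to depend on $\sigma$, if and only if $I_\rho<\infty$.*

*Proof. Upper bound.* By Lemma 3(ii), it suffices to treat $\psi$. Let $t_m=2^{2^m}$ for $m\ge0$. Let $\chi_m$ be the even piecewise linear partition of unity with knots $\pm t_m$, where $\chi_m(t_m)=1$ and $\chi_0=1$ on $[-2,2]$. Put $\rho_0=\rho_1=1$, and $\rho_m=\max\{\rho(t_{m-1}),2^{-m}\}$ for $m\ge2$. Comparison with the integral over $[t_{m-2},t_{m-1}]$ gives

$$\sum_m2^m\rho_m^2\le CI_\rho. \tag{10}$$

The function $f_m=\chi_m\psi/\rho_m$ satisfies $|f_m|\le\chi_m$ and has total variation at most $2^{m+2}t_{m+1}$. Fix a sample and write $f_{m,w}=(f_m(w^Tz_n))_{n\le N}$. For every $w$ we have $\sum_m\|f_{m,w}\|_N^2\le1$. Define

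$$Z_m=\sup_w\frac{|\langle\gamma,f_{m,w}\rangle_N|}{\|f_{m,w}\|_N+2^{-m}}.$$

The map $f\mapsto f/(\|f\|_N+2^{-m})$ is $2^{m+1}$-Lipschitz and takes values in the unit ball. By Lemma 3(ii), the normalised vectors have packing numbers at most $(C4^mt_{m+1}/\epsilon)^{Ck}$. So (4) gives $\mathrm EZ_m^2\le Ck2^m/N$.

By Cauchy–Schwarz, for every $w$,

$$\frac1N\sum_n\gamma_n\psi(w^Tz_n)\le\sum_m\rho_mZ_m\big(\|f_{m,w}\|_N+2^{-m}\big)\le3\Big(\sum_m\rho_m^2Z_m^2\Big)^{1/2}.$$

By Jensen's inequality and (10), the right side has expectation at most $C\sqrt{kI_\rho/N}$.

*Lower bound.* We adapt the classical digit argument for the sine function. The function $\tilde\rho(t)=\int_t^{t+1}\rho$ is 1-Lipschitz and lies between $\rho(t+1)$ and $\rho(t)$. Therefore

$$\sigma(t)=\max\{-1,\min\{1,t\}\}+\tfrac18\tilde\rho(|t|)\cos(2\pi t)$$

belongs to $\Sigma_\rho$.

Take $z_i=8^i$ for $1\le i\le n$, and $w=1+\sum_{i\le n}d_i8^{-i-1}$ with $d_i\in\{0,4\}$. The fractional part of $wz_i$ lies in $[d_i/8,(d_i+1)/8]$. So $\cos(2\pi wz_i)$ has absolute value at least $1/\sqrt2$, and $d_i$ selects its sign. Since $wz_i+1\le8^{i+1}$, the points are shattered about the level 1 with margins $\rho(8^{i+1})/12$, after discarding those whose margin is zero.

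Letting $n\to\infty$ gives

$$S_\sigma(1)\ge c\int_{64}^\infty\rho(t)^2\,\frac{dt}t\ge c(I_\rho-6).$$

A single point is shattered with margin $7/8$, so in every case $S_\sigma(1)\ge cI_\rho$. Now apply (7) and (6).

For the last assertion, Proposition 2 gives sufficiency. Necessity follows because (2) forces $\Gamma^*_\sigma(k)$ to be finite. ∎

**Remarks**

1. In Theorem 7(b), take $G(k)=\log2k$ for $k\le k_0$ and $G(k)=\infty$ otherwise. For $k\le k_0$, eq. (2) then holds with $k\log2k$ in place of $k$. With one more measurement per example, the worst-case excess risk of ERM stays above an absolute constant for every $N$.

2. The growth of $V$ changes the choice of target dimension. For $V(k)=k^a$ with $a\ge1$, balancing the terms of (3) gives $k\asymp N^{1/(a+1)}$ and a guarantee of order $N^{-1/(2a+2)}$. Eq. (2) would suggest $N^{-1/4}$ for every activation.

3. For $\rho(t)=(\log(2+t))^{-a}$, the condition in Theorem 8 is $a>1/2$. Sontag's sigmoid [13] is a rescaled arctangent plus an oscillation of size $O(t^{-2})$. Its capacity is therefore $O(k)$, despite the infinite VC dimension of his network.

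4. The activations in Theorem 7 can be made real analytic, with slightly larger bounds on $|\sigma|$ and $|\sigma'|$. By Whitney's theorem [9], a smooth function and its derivative can be approximated by an analytic function and its derivative within any positive continuous tolerance. Choose the tolerance below $e^{-|t|}/10$, and below half the margin at each centre. The shattering persists with half the margins, and by Lemma 3(ii) $\sqrt{\Gamma_\sigma(k)}$ increases by at most $C\sqrt k$.

5. The lower bounds concern the learner of [6], namely ERM with a free first layer, and use distributions that may depend on $N$. By rescaling, the inputs can be taken in the unit ball. Any fixed width $M\ge2^n$ suffices in Lemma 4. The distortion bounds in Section 3 of [6] are unaffected.

## 5 Conclusions

We characterised, up to constant factors, how the capacity of a compressive multi-layer perceptron can depend on the target dimension. No non-constant activation improves on the order $\sqrt{k/N}$. Monotone activations attain it, as do their Lipschitz perturbations when the envelope satisfies $\int_1^\infty\rho(t)^2dt/t<\infty$. Without such a condition, every growth rate with $V(k)/k$ non-decreasing occurs for a smooth sigmoid, and ERM incurs it in the worst case.

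Our description for all sample sizes simultaneously, Theorem 7(b), requires $V(k)\ge k\log2k$. We leave open whether it extends to the range between $k$ and $k\log2k$.
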